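# Super-Logarithmic Lower Bounds for Self-Adjusting Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-adjusting linear network keeps $n$ nodes on a line. It serves a request between two nodes at a cost equal to their distance, and it may swap neighboring nodes at unit cost. Avin, van Duijn and Schmid proved that every deterministic online algorithm for this problem has competitive ratio $\Omega(\log n)$. Olver et al. proved the same bound for randomized algorithms in the closely related itinerant list update problem.

We show that, when the request graph is unrestricted, the competitive ratio is $\Omega(\log^{5/2} n)$ for deterministic algorithms and $\Omega(\log^{3/2} n)$ for randomized algorithms against an oblivious adversary. Both bounds allow an arbitrary additive term and also hold for itinerant list update. On grids of any fixed dimension $d\ge2$, again with unrestricted request graphs, we obtain $\Omega(\log^2 n)$ and $\Omega(\log^{3/2} n)$, respectively.

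## 1 Introduction

A network that can relocate its communication endpoints can shorten the routes that are currently in demand. Relocation has a price, however, and must be decided before future traffic is known. Competitive analysis measures how much this uncertainty costs.

For a linked list accessed from its head, it costs only a constant factor, as Sleator and Tarjan showed [15]. Avin, van Duijn and Schmid [2] studied the network counterpart, *Distributed List Update*, in which each request joins two nodes of the list. Their main lower bound is $\Omega(\log n)$, and they complement it with an algorithm for requests that come from a fixed line graph. This leaves open whether a logarithmic ratio is possible for arbitrary requests. We show that it is not, even with randomization.

### 1.1 Formal Model

Let $H$ be a connected host graph on $n$ vertices and let $V$ be a set of $n$ nodes.

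- A *configuration* is a bijection $h$ from $V$ to the vertices of $H$.
- A *request* is a pair $(x,y)$ of distinct nodes. Serving it in $h$ costs $d_H(h(x),h(y))$.
- A *swap* exchanges the nodes on two adjacent vertices and costs $1$.

**Definition 1.** *Distributed List Update* is the problem of serving a request sequence at minimum total cost when $H$ is the path on $\{1,\dots,n\}$. In *Distributed Grid Update*, $H$ is the grid $\{1,\dots,s\}^d$ and $n=s^d$.

An online algorithm may swap after seeing a request and before serving it. Our bounds therefore also hold if it must serve first. An algorithm $\mathit{ON}$ is *$\rho$-competitive* if there is a number $\kappa$, which may depend on $n$, such that for every sequence $\sigma$,
$$\mathbb E[\mathrm{cost}(\mathit{ON}(\sigma))]\le\rho\cdot\mathrm{cost}(\mathit{OFF}(\sigma))+\kappa .$$
Here $\mathit{OFF}$ is an optimal offline algorithm with the same initial configuration.

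A *walk* is a node sequence $z_0,z_1,\dots$. It stands for the requests $(z_0,z_1),(z_1,z_2),\dots$, with pairs of equal nodes omitted.

### 1.2 Contributions

Our main result raises the deterministic lower bound of [2] from $\Omega(\log n)$ to $\Omega(\log^{5/2}n)$. The table compares our bounds with the best earlier ones known to us.

| Setting, with unrestricted request graphs | Earlier | This paper |
|---|---|---|
| Line, deterministic | $\Omega(\log n)$ [2, 12] | $\Omega(\log^{5/2}n)$ |
| Line, randomized | $\Omega(\log n)$ [12] | $\Omega(\log^{3/2}n)$ |
| Grid of fixed dimension $d\ge2$, deterministic | $\Omega(\log n)$ [2] | $\Omega(\log^{2}n)$ |
| Grid of fixed dimension $d\ge2$, randomized | – | $\Omega(\log^{3/2}n)$ |

All our request sequences are walks. Their request graphs are not lines, so there is no conflict with the upper bound in [2].

### 1.3 Organization

Section 2 states an auxiliary result on task systems and explains how we use it. Section 3 proves the bounds for the line, and Section 4 treats grids. Section 5 reviews related work and Section 6 concludes. Appendix A proves the auxiliary result.

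## 2 From Task Systems to Distributed List Update

### 2.1 A Game on the Real Line

A *task* is a function $f:\mathbb R\to[0,\infty]$. A player at $x$ who receives $f$ moves to a point $y$ and pays $|x-y|+f(y)$. Each of our tasks is a minimum of finitely many functions that are constant on a compact interval and infinite elsewhere. Hence all minima below are attained.

We need the following tool. Its proof, in Appendix A, adapts the construction of Bubeck, Coester and Rabani [5] to the line. Put $\eta=2^{-19}$, and call $q$ *admissible* if it is a power of $4$ with $q\ge2^{18}$.

**Proposition 1.** *There is an integer $C\ge1$ such that the following holds for every admissible $q$, with $R=2^{Cq}$. There is a finitely supported distribution on task sequences $f_1,\dots,f_R$ such that:*

1. *each task is infinite outside $[-R,R]$ and has minimum at most $R$;*
2. *every online player, from any starting point, pays at least $2\eta q^2R$ in expectation;*
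3. *an optimal offline player starting at $0$ pays at most $128\sqrt q\,R$ in expectation.*

### 2.2 Carrying the Game into a Network

Take two large sets of nodes, the *anchors*, and connect them by a chain of small groups of *relay* nodes. An offline algorithm can store a prefix of the chain with one anchor and the rest with the other. Only one link of the chain is then long. The index of that link plays the role of the player's position, and requests on the links play the role of tasks.

An online algorithm need not follow this scheme. It can scatter the relays, fold the chain, or move the anchors. We handle all these options with one potential function, which is linear in the node positions.

The resulting gadget charges each algorithm in proportion to *its own* distance between the anchors. The online rate exceeds the offline rate by a factor $\Omega(q^{3/2})$. Against a deterministic algorithm we gain a further factor $\Omega(q)$ by choosing anchors that are far apart online but close, on average, offline. The construction uses $2^{O(q)}$ nodes, so we can take $q=\Theta(\log n)$.

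## 3 A Lower Bound for the Line

**Theorem 1.** *For Distributed List Update on $n$ nodes with unrestricted request graphs, every deterministic online algorithm has competitive ratio $\Omega(\log^{5/2}n)$. Every randomized online algorithm has competitive ratio $\Omega(\log^{3/2}n)$ against an oblivious adversary. Both bounds hold even if the requests form a walk.*

We begin with the gadget, which we state for any host graph. Fix a real function $\varphi$ on the vertices of $H$ that changes by at most $1$ along each edge. On the line, $\varphi$ is the position.

**Definition 2.** The *gap* between two node sets in a configuration $h$ is
$$\mathrm{gap}_h(X,Y)=\frac1{|X||Y|}\sum_{x\in X,\,y\in Y}|\varphi(h(x))-\varphi(h(y))|.$$

Let $q$ and $R$ be as in Proposition 1. Let $K\ge1$ be an integer and put $M=3KR^2$. A *block* is a set of at least $4M$ nodes.

**Lemma 1.** *Let $P,P'$ be disjoint blocks, and let $X\subset P$ and $Y\subset P'$ have $M$ nodes each. There is a random node sequence of bounded length, called a phase, with the following properties when it is appended to a walk.*

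*(a) A deterministic online algorithm that begins the phase in configuration $h$ pays $\Omega(KRq^2\,\mathrm{gap}_h(X,Y))$ in expectation.*

*(b) Let $g$ be a configuration in which $P$ and $P'$ each have diameter at most $\beta$, and $P\cup P'$ has diameter at most $D$. Suppose that $P\cup P'$ together with the last node of the preceding walk has diameter at most $\Delta$ in $g$. Then an offline algorithm can serve the phase, starting and ending in $g$, at expected cost*
$$O\!\left(KR\left(\sqrt q\,D+R^2\beta+R^2\Delta/K\right)\right).$$

*The hidden constants are absolute.*

*Proof.* **Value functions.** Draw $f_1,\dots,f_R$ from Proposition 1. Define functions on $[-R,R]$ backwards from $F_R=0$ by
$$G_t(x)=\min_{y\in[-R,R]}\bigl(|x-y|+f_t(y)+F_t(y)\bigr),\qquad F_{t-1}(x)=\mathbb E[G_t(x)\mid f_1,\dots,f_{t-1}].$$
Let $G_0$ be the constant function with value $\max_xF_0(x)$.

Both $F_t$ and $G_t$ are determined by $f_1,\dots,f_t$. By backward induction, they are $1$-Lipschitz and take values in $[0,3R^2]$. The Lipschitz property gives, for $t\ge1$ and all $x,y\in[-R,R]$,
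$$0\le G_t(x)-F_t(x)\le f_t(y)+2|x-y|.\tag{1}$$
In particular, $G_t-F_t\le5R$. Also $0\le G_0-F_0\le2R$.

The value $F_0(x)$ is the expected cost of the online player who starts at $x$ and always moves to a minimizer in the definition of $G_t$. Therefore
$$G_0\ge2\eta q^2R.\tag{2}$$

**The phase.** Put $Z_{-R}=X$ and $Z_{R+1}=Y$. Choose disjoint sets $Z_{-R+1},\dots,Z_R\subset P\setminus X$ of $K$ relays each. For an integer $i\in[-R,R]$, *link $i$* is the pair $(Z_i,Z_{i+1})$.

A *probe* of a pair of sets $(S,S')$ appends to the walk a uniformly random $x\in S$ and then a uniformly random $y\in S'$. All these choices are independent. A *run* consists of $K$ consecutive probes of the same pair.

The phase opens with $R^2$ runs on $(X,X)$ and $R^2$ runs on $(Y,Y)$. These are followed by *batches* $t=0,\dots,R$. Batch $t$ consists of *sweeps* $k=1,\dots,5R$. Sweep $k$ issues one run on each link $i$ with $G_t(i)-F_t(i)>k-1$, in increasing order of $i$.

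Thus link $i$ receives $\lceil G_t(i)-F_t(i)\rceil$ runs in batch $t$, and the phase has $O(R^3)$ runs.

**Proof of (a).** Charge each swap to the next request served, and let $\Gamma$ be the expected online cost of the phase. A swap changes the distance between two given nodes by at most $1$. So a probe with nodes $x,y$ costs at least their distance in the configuration $h'$ held before the probe. Conditioned on the tasks and on all earlier probes, this gives
$$\mathbb E[\text{cost of a probe of }(S,S')]\ge\mathrm{gap}_{h'}(S,S').\tag{3}$$

A swap changes $\mathrm{gap}(X,X)$ by at most $4/M$. Applying (3) to the $KR^2$ probes of $(X,X)$ yields
$$\Gamma\ge KR^2\bigl(\mathrm{gap}_h(X,X)-4\Gamma/M\bigr).$$
The same holds for $Y$. Since $M=3KR^2$, we get
$$\mathrm{gap}_h(X,X)+\mathrm{gap}_h(Y,Y)\le\frac{6\Gamma}{KR^2}.\tag{4}$$

Let $\mu_i$ be the mean of $\varphi$ over the current online positions of $Z_i$. We use the potential
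$$\Phi=K\sum_{i=-R}^{R}\Psi(i)\,(\mu_{i+1}-\mu_i),$$
with weights $\Psi$ that evolve as follows. Initially $\Psi=G_0$, and at the start of batch $t$ we set $\Psi=G_t$. The run on link $i$ in sweep $k$ lowers $\Psi(i)$ from $\max\{F_t(i),G_t(i)-k+1\}$ to $\max\{F_t(i),G_t(i)-k\}$. It does so in $K$ equal decrements, one just before each probe. Batch $t$ therefore ends with $\Psi=F_t$.

The potential starts at $KG_0(\mu_{R+1}-\mu_{-R})$ and ends at $0$. It changes in three ways.

- *A weight is decremented.* Then $\Phi$ changes by at most $|\mu_{i+1}-\mu_i|\le\mathrm{gap}_{h'}(Z_i,Z_{i+1})$. By (3), the absolute values of these changes sum to at most $\Gamma$ in expectation.

- *The algorithm swaps.* During sweep $k$, the function $\Psi$ lies between the $1$-Lipschitz function $\max\{F_t,G_t-k\}$ and that function plus $1$. Hence $|\Psi(i-1)-\Psi(i)|\le2$ at all times. The $\varphi$-value of a relay in $Z_i$ has coefficient $\Psi(i-1)-\Psi(i)$ in $\Phi$. For a node of $X\cup Y$, the coefficient has absolute value at most $3KR^2/M=1$. So a swap changes $\Phi$ by at most $4$, for an expected total of at most $4\Gamma$.

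- *The weights $F_{t-1}$ are replaced by $G_t$.* The configuration at this moment is determined by $f_1,\dots,f_{t-1}$ and the earlier probes. Given these, $G_t$ has mean $F_{t-1}$. So the expected change is $0$.

Consequently, the initial means satisfy $KG_0|\mu_{R+1}-\mu_{-R}|\le5\Gamma$. The triangle inequality and Jensen's inequality give
$$\mathrm{gap}_h(X,Y)\le\mathrm{gap}_h(X,X)+|\mu_{R+1}-\mu_{-R}|+\mathrm{gap}_h(Y,Y).$$
By (2), (4) and $R\ge q^2$, the right side is $O(\Gamma/(KRq^2))$. This proves (a).

**Proof of (b).** Give each relay its own partner in $P'\setminus Y$. For an integer $i\in[-R,R]$, let *state $i$* be obtained from $g$ by exchanging every relay in $Z_{i+1},\dots,Z_R$ with its partner. State $R$ is $g$ itself.

Two nodes at distance at most $D$ can be exchanged with at most $2D$ swaps along a shortest path, with all other nodes returning to their places. So changing the state by one costs at most $2KD$.

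The first request of any run costs at most $\Delta$. In state $i$, the remaining requests of a run on link $i$ cost at most $2KD$ in total. For any other run they cost at most $2K\beta$, because both probed sets lie within $g(P)$ or both lie within $g(P')$.

Let $y_0=0,y_1,\dots,y_R$ be an optimal offline trajectory for the tasks, and let $i_t$ be an integer nearest to $y_t$. Serve the opening runs in state $R$ and batch $t$ in state $i_t$, and finally return to state $R$. The number of unit state changes is at most $3R+\sum_{t\ge1}(|y_t-y_{t-1}|+1)$. By (1), the number of runs on the link indexed by the current state is at most $2R+\sum_{t\ge1}(f_t(y_t)+2)$.

By Proposition 1, both numbers are $O(\sqrt q\,R)$ in expectation. The total expected cost is therefore $O(\sqrt q\,RKD+R^3(K\beta+\Delta))$. ∎

To choose the anchors, we use a tree in which every ordering stretches some edge, while a suitable random ordering keeps each edge short in expectation.

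Let $T_0$ be a single vertex. The tree $T_i$ has a new root, joined to the roots of three copies of $T_{i-1}$ by three *connecting paths* of $4^i$ edges each. Since $|T_i|\le3\cdot4^i+3|T_{i-1}|$, induction gives $|T_i|\le12\cdot4^i$.

**Lemma 2.** *There is a random ordering $\pi$ of the vertices of $T_q$ such that $\mathbb E|\pi(u)-\pi(v)|\le23$ for every edge $uv$.*

*Proof.* Call the roots of all copies of $T_0,\dots,T_q$ *hubs*. Delete a uniformly random edge from every connecting path. Each remaining component consists of one hub with at most four paths attached.

List each component by distance from its hub. The endpoints of an undeleted edge are then at most $7$ apart. Concatenate the lists in preorder of the hubs.

Consider a copy of $T_i$. The components whose hubs belong to it are consecutive in the ordering. They comprise the copy and part of the path above it, so they have at most $12\cdot4^i+4^{i+1}=16\cdot4^i$ vertices. An edge on one of the three top paths of the copy is deleted with probability $4^{-i}$. Its expected length is thus at most $7+16$. ∎

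**Lemma 3.** *Assign to the vertices $u$ of $T_q$ pairwise disjoint sets $S_u$ of $r\ge1$ integers each. Then there are an edge $uv$ and elements $x\in S_u$, $y\in S_v$ with $|x-y|\ge qr/6$.*

*Proof.* We use the three-branch argument from graph searching [13]. Let $\Lambda$ be the largest such difference $|x-y|$. Every vertex has a neighbor, so every $S_u$ has diameter at most $2\Lambda$. Fix a point $p(u)\in S_u$ for each $u$.

We claim that every copy of $T_i$ has a point $z$, between its smallest and largest $p$-values, such that $|p(u)-z|\le\Lambda$ for at least $i+1$ of its vertices. This is clear for $i=0$.

For $i\ge1$, let $z_1\le z_2\le z_3$ be the points of the three copies of $T_{i-1}$. Removing the second copy leaves a connected graph. It contains a vertex with $p$-value at most $z_2$ and a vertex with $p$-value at least $z_2$. Since $p$ changes by at most $\Lambda$ along an edge, it contains a vertex whose $p$-value is within $\Lambda$ of $z_2$. This proves the claim with $z=z_2$.

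For $i=q$, we obtain $(q+1)r$ distinct integers within $3\Lambda$ of $z$. Hence $(q+1)r\le6\Lambda+1$, and the lemma follows. ∎

*Proof of Theorem 1.* Let $m=|T_q|$ and $K=R^2m$. Use blocks of exactly $4M$ nodes. Associate with each vertex of $T_q$ a *cell* consisting of $R^2$ blocks. A cell has $Q=4MR^2$ nodes, and all cells together have
$$n'=mQ=12R^6m^2=2^{\Theta(q)}$$
nodes. For large $n$, choose the largest admissible $q$ with $n'\le n$. Then $q=\Theta(\log n)$. The other $n-n'$ nodes are never requested.

Draw $\pi$ from Lemma 2, independently of everything else. Let $g$ place the cells in the order $\pi$ on the first $n'$ positions, keeping every cell and every block contiguous. The offline algorithm reaches $g$ with at most $n^2$ swaps and returns to it after every phase.

In Lemma 1(b) we may take $\beta=4M$ and $\Delta=n'$, so that $R^2\beta=R^2\Delta/K=Q$. The expected offline cost of a phase is therefore
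$$O\bigl(KR(\sqrt q\,D+Q)\bigr).\tag{5}$$

**Deterministic algorithms.** Before each phase, inspect the online configuration $h$. Call a node *inner* if it is neither among the $M$ leftmost nor among the $M$ rightmost nodes of its block. Each cell has $Q/2$ inner nodes.

By Lemma 3, there are inner nodes $x,y$, in cells that are adjacent in $T_q$, with $h(y)-h(x)\ge qQ/12$. Let $X$ be the $M$ leftmost nodes of the block of $x$, and let $Y$ be the $M$ rightmost nodes of the block of $y$. Then $\mathrm{gap}_h(X,Y)\ge qQ/12$. Issue a phase for $X$ and $Y$ with fresh randomness. Its expected online cost is at least
$$c_{\rm on}=\Omega(KRQ\,q^3).$$

The chosen cells $u,v$ depend only on earlier phases, so they are independent of $\pi$. We may take $D=(|\pi(u)-\pi(v)|+1)Q$, which has expectation at most $24Q$. By (5), the expected offline cost of the phase is at most
$$c_{\rm off}=O(KRQ\sqrt q).$$

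Suppose the algorithm is $\rho$-competitive. Taking expectations over $p$ phases gives $p\,c_{\rm on}\le\rho(n^2+p\,c_{\rm off})+\kappa$. Letting $p\to\infty$ yields $\rho\ge c_{\rm on}/c_{\rm off}=\Omega(q^{5/2})$.

**Randomized algorithms.** For each phase, choose two distinct blocks uniformly at random, and let $X,Y$ be uniformly random $M$-subsets of them. The resulting distribution on walks does not depend on the algorithm. We may therefore condition on the algorithm's random bits and apply Lemma 1(a).

Given a uniform node $x\in X$, a uniform node $y\in Y$ is uniformly distributed over at least $n'/2$ other nodes. At most $n'/4$ of these lie within distance $n'/8$ of $x$. Hence $\mathbb E\,\mathrm{gap}_h(X,Y)\ge n'/16$ for every $h$.

A phase thus costs $\Omega(KRn'q^2)$ online. By (5) with $D=n'$, it costs $O(KRn'\sqrt q)$ offline. The same limit argument gives $\rho=\Omega(q^{3/2})$. ∎

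**Remark.** In itinerant list update [12], a pointer must visit the nodes of a walk in order, and each pointer step or swap costs $1$. Theorem 1 holds there too, whether or not swaps must take place at the pointer.

For the online bound, bringing the pointer to $x$ and then to $y$ costs at least half their initial distance. So (3) holds up to a factor $2$, and Lemma 1(a) follows as before. For the offline bound, the pointer is in $P\cup P'$ whenever an exchange is due, so it performs the exchange and returns at cost $O(D)$. The cost of first reaching $g$ depends only on $n$.

## 4 A Lower Bound for Grids

Lemma 1 applies to grids unchanged, but Lemma 3 is specific to the line. We replace the tree by a hypercube.

**Theorem 2.** *Fix $d\ge2$. For Distributed Grid Update with unrestricted request graphs, the competitive ratio is $\Omega(\log^2n)$ for deterministic algorithms and $\Omega(\log^{3/2}n)$ for randomized algorithms against an oblivious adversary. The constants depend on $d$.*

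*Proof.* Let $\varphi$ be the first coordinate, and let $s'$ be the largest power of two with $s'\le s$. Put $K=qR^2=2^k$, so that $k=\Theta(q)$. Use $K^d$ blocks of $(s'/K)^d$ nodes each. Choose the largest admissible $q$ for which this block size is at least $4M$. Then $q=\Theta(\log n)$. Label the blocks by $\{0,1\}^{dk}$, and call two blocks *adjacent* if their labels differ in one bit.

The offline algorithm divides a subgrid of side $s'$ into $K^d$ cubes of side $s'/K$. It draws a uniformly random permutation of the $dk$ bit positions. It reads each permuted label as $d$ binary numbers of $k$ bits, and places the block in the cube with these coordinates. The union of two given adjacent blocks then has expected diameter at most
$$\frac{s'}K\left(d+\frac1k\sum_{j=0}^{k-1}2^j\right)=O(s/q).$$
With $\beta=ds'/K$ and $\Delta=ds$, both $R^2\beta$ and $R^2\Delta/K$ are $O(s/q)$. So a phase on adjacent blocks has expected offline cost $O(KRs/\sqrt q)$.

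Now fix an online configuration. Sort each block by $\varphi$, and call all but its first $M$ and last $M$ nodes *inner*. There are at least $n/2^{d+1}$ inner nodes, equally many in each block. Each value of $\varphi$ is taken by only $n/s$ vertices. So the $\varphi$-values of two independent uniform inner nodes differ by $\Omega(s)$ in expectation.

Let $\Lambda$ be the largest difference in $\varphi$ between inner nodes of adjacent blocks. For each label $u$, let $p(u)$ be the $\varphi$-value of one inner node of that block. Every inner node of the block has $\varphi$-value within $2\Lambda$ of $p(u)$. The Poincaré inequality on the hypercube [9] states that, for uniform $u$,
$$\operatorname{Var}p(u)\le\frac14\sum_{j=1}^{dk}\mathbb E\bigl(p(u)-p(u\oplus e_j)\bigr)^2 .$$
The right side is at most $dk\Lambda^2/4$. Hence the expected difference above is at most $(4+\sqrt{dk})\Lambda$, and so $\Lambda=\Omega(s/\sqrt q)$.

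Choosing $X$ and $Y$ as in Theorem 1 gives a phase on adjacent blocks with expected online cost $\Omega(KRs\,q^{3/2})$. Repeating such phases proves the deterministic bound $\Omega(q^2)$.

For the randomized bound, take uniformly random $M$-subsets of two random distinct blocks. Their expected gap is $\Omega(s)$ in every configuration, and $D\le ds$. Lemma 1 then gives the ratio $\Omega(q^{3/2})$. ∎

## 5 Related Work

The closest works are those of Avin, van Duijn and Schmid [2] and of Olver, Pruhs, Schewior, Sitters and Stougie [12]. The adversary in [2] reveals a line in $\Theta(\log n)$ stages, each of which costs the online algorithm $\Omega(n^2)$. Olver et al. introduced itinerant list update and dynamic minimum linear arrangement, and proved the randomized $\Omega(\log n)$ bound. Dallot et al. [8] report this as the only known lower bound for the online dynamic problem, and we know of no later improvement.

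Logarithmic guarantees are known for restricted demands. These include long sequences drawn from a fixed line [2] or ladder [1], and a learning variant for collections of lines or cliques [8]. Offline approximation is studied in [12, 4, 10].

Several of our techniques come from earlier work.

- Appendix A takes three ideas from Bubeck, Coester and Rabani [5]: a random race in which the less advanced branch survives, an escape price for the online player, and the regrouping of small chunks between recursion levels. They prove an $\Omega(\log^2n)$ bound for task systems on metrics resembling diamond graphs. Our tracks can be viewed as an image of such a graph on the line. The square-root cancellation of their drifts recalls the Euclidean distortion of diamond graphs [11].
- Treating the location of a cut edge as the state of a task system appears in algorithms for partitioning under ring demands [14, 3]. Lemma 1 uses this correspondence to prove a lower bound.
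- Subdivided trees are classical examples of graphs with small local density and large bandwidth [7, 6].

## 6 Conclusion

With arbitrary request graphs, self-adjusting linear networks admit no $O(\log n)$-competitive algorithm. Deterministic algorithms lose a factor $\Omega(\log^{5/2}n)$, and randomized algorithms lose a factor $\Omega(\log^{3/2}n)$. We do not prove matching upper bounds. The extra logarithm in the deterministic bound relies on inspecting the online configuration, and it would be interesting to know whether an oblivious adversary can also force it.

## Appendix A. Proof of Proposition 1

We build task sequences recursively. The guaranteed online cost per unit of length stays fixed, while the offline cost decreases with each level.

### A.1 Games

For admissible $q$, put $N=2q^2$ and $A_q=64q^{-3/2}$.

**Definition 3.** A *$q$-game* of *length* $w>0$ and *drift* $v\in\mathbb R$ is a random task sequence divided into *rounds* $0,\dots,N-1$, each of length $a=w/N$. It is generated by a bounded number of coins, flipped publicly as the game proceeds. We require two properties.

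- **(G1)** Each task of round $i$ has minimum at most $a$ and is infinite outside the *window* $[vai-a,\,vai+a]$.
- **(G2)** Condition on any history of the earlier rounds. Suppose an online player starts round $i$ at a point of its choice, and may at any time *quit* the round for a price of $2\eta a$. Its expected cost in the round is at least $\eta a$.

The *size* of the game is its maximum number of tasks. Its *offline cost* is the expected optimal cost of a player who knows all tasks, starts at $0$, ends at $vw$, and cannot quit.

Let $\mathcal P(q,\alpha,S)$ denote the following statement: for all $w>0$ and $v\in\mathbb R$, there is a $q$-game of length $w$, drift $v$ and size at most $S$, with offline cost at most $w(\alpha+v^2/\alpha)$.

**Observation 1.** In a game of drift $0$, translate round $i$ by $vai$ for each $i$. This gives a game of drift $v$ and adds at most $|v|w$ to the offline cost.

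**Observation 2.** $\mathcal P(q,8A_q,N)$ holds for $q=2^{18}$. Let each round be a single task, equal to $\eta a$ at $0$ and infinite elsewhere, and apply Observation 1. The offline cost is at most $w(\eta+|v|)\le w(2\eta+v^2/(2\eta))$, and $2\eta=8A_q$.

**Observation 3.** $\mathcal P(q,A_q,S)$ implies $\mathcal P(4q,8A_{4q},16S)$. Concatenate $16$ independent games of length $w/16$, each translated to start where the previous one ends, and note that $8A_{4q}=A_q$.

**Lemma 4.** *For admissible $q$, $\mathcal P(q,8A_q,S)$ implies $\mathcal P(q,A_q,2^{O(q)}S)$, with an absolute constant in the exponent.*

*Proof of Proposition 1 from Lemma 4.* Start from Observation 2 and alternate Lemma 4 with Observation 3. The exponents form a geometric sum, so $\mathcal P(q,A_q,2^{Cq})$ holds for some integer $C$ and all admissible $q$.

Take drift $0$ and length $w=NR$, so that $a=R$. Pad the game to $R$ tasks, using the task that is zero on $[-R,R]$ and infinite elsewhere. Item 1 follows from (G1). Summing (G2) over the rounds gives online cost at least $\eta w=2\eta q^2R$. The offline cost is at most $A_qw=128\sqrt q\,R$. ∎

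The rest of the appendix proves Lemma 4.

### A.2 The Construction

Write $A=A_q$, and put
$$\theta=\frac A{1024q},\qquad\delta=\frac4N,\qquad I=\log_2(4q).$$
For $j\le0$, let $\alpha_j=8A$ and $S_j=S$. For $1\le j\le7168q$, let
$$\alpha_j=8A-j\theta,\qquad S_j=16S_{j-1}+3\sum_{i=1}^{I}S_{j-1-i}.$$
We have $S_j\le3IS\cdot20^j$ for $j\ge0$. Indeed, in the induction step, the terms of negative index contribute at most $3IS$, and the others contribute at most $3IS\cdot20^{j-1}(16+3/19)$. Since $\alpha_{7168q}=A$, it suffices to prove $\mathcal P(q,\alpha_j,S_j)$ by induction on $j$. For $j\le0$ this is the hypothesis of the lemma.

Fix $j\ge1$ and write $\alpha=\alpha_j\in[A,8A]$. It suffices to treat $|v|\le8A$. Larger drifts follow from the case $v=0$ by Observation 1, since then $|v|\le v^2/\alpha$. Note that $8A\le1/q$, because $q\ge2^{18}$.

Given $w$, put
$$W=\frac w{16},\qquad b=\frac WN=\frac a{16},\qquad u=\frac{qb}2=\frac W{2^I}=\frac w{64q}.$$
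We use *subgames* of lengths $W/2^i$ for $0\le i\le I$. A subgame of length $W/2^i$ is taken from $\mathcal P(q,\alpha_{j-1-i},S_{j-1-i})$ and has its own independent coins.

There are two *tracks*, indexed by $\varepsilon\in\{+1,-1\}$. Track $\varepsilon$ starts at $\varepsilon\delta u$. It consists of subgames of drift $v+\varepsilon\delta$ and lengths $u,2u,\dots,W/2,W$, each starting where the previous one ends. After the track has played rounds of total length $s$, its next window is centered at
$$c_\varepsilon(s)=vs+\varepsilon\delta(u+s).\tag{6}$$
Within its subgame of length $\ell$, we have $\ell\le u+s\le2\ell$.

The new game proceeds in *steps*, each with a *duration*. There are three stages.

1. **Separation.** While the tracks are in subgames of length $\ell\le W/2$, a step plays the next round of track $+1$ and then the next round of track $-1$. Its duration is $\ell/N$.

2. **Race.** Both tracks are now in their subgames of length $W$. In each step, a fair coin selects one track, which plays its next round. The duration is $b/2$. The race is *decided*, and stops, as soon as one track leads by $q$ rounds. Otherwise it stops after $N$ steps. The track $\varepsilon$ that has played fewer rounds *survives*, with a fair coin breaking a tie.

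3. **Return.** The survivor plays its remaining rounds. It continues with two subgames of length $W$ and drift $v-\varepsilon\delta$, and then twelve of length $W$ and drift $v$. If the race was undecided, it ends with one more subgame of length $u$ and drift $v$. Each round in this stage is a step whose duration equals its length.

In the first two stages, the idle track offers a free place to wait. At the start of a step, the next rounds of the two tracks have the same length $\lambda=\ell/N$. The *zone* of a track for this step is the closed interval of radius $2\lambda$ around its current center (6). Every task of the playing track is changed to be zero on the zone of the other track.

Since $|v|+\delta\le1$, a track's zone contains both its previous window and its next window. The two tracks differ in progress by at most $q\lambda$. By (6), their centers are therefore at least $2\delta\ell-|v|q\lambda\ge7\lambda$ apart. Hence
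$$\text{the two zones are at distance at least }3\lambda.\tag{7}$$

The *clock* is the total duration of the completed steps. Stage 1 lasts $W-u$. Suppose the race takes $k$ steps and ends with a lead of $r\le q$ rounds. The race and the survivor's remaining rounds together last
$$\frac{kb}2+W-\frac{(k-r)b}2=W+\frac{rb}2.$$
So the final clock is $w$ if the race is decided, and $w+rb/2$ otherwise. We discard all steps that begin at clock $w$ or later.

Every multiple of $b$ up to $w$ is a boundary between steps. This is because all subgame lengths are multiples of $b$, their round lengths divide $b$, and $k$ is even (either $k=N$ or $k\equiv q\pmod2$). We define round $i$ of the new game to consist of the steps in the clock interval $[ia,(i+1)a)$.

The game uses $16$ subgames of length $W$ and at most three of each smaller length. Its size is therefore at most $S_j$.

### A.3 Verification of (G1)

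Consider a step of round $i$ that begins at clock $t$. Let $s$ be the progress of a track that is present in this step, counting Stage 3 as part of the surviving track. Then $|s-t|\le qb/2=u$.

The center of the track is within $2\delta W=8b$ of $vs$, and its window or zone has radius at most $2b$. Hence every point where a task is finite lies within
$$10b+|v|(u+a)\le11b\le a$$
of $vai$. The bound on the minimum of a task is inherited from the subgames.

### A.4 Verification of (G2)

We first claim that, given any history, a step of duration $\tau$ costs at least $\eta\tau$ in expectation. This holds even for a player who chooses its starting point and may quit the step for $2\eta b$.

In Stage 3, the claim follows from (G2) for the current subgame, whose round length is at most $b$.

In Stages 1 and 2, all tasks of the step are infinite outside the two zones. Call the track whose zone is nearer to the starting point the *home* track, breaking a tie arbitrarily. By (7), the first move into the other zone costs at least $3\lambda/2\ge2\eta\lambda$. Treat this move, as well as actual quitting, as quitting at price $2\eta\lambda$. This does not increase the player's cost.

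Until it quits, the player serves every task in the home zone, where the tasks of the home track are unmodified. Suppose the home track plays in this step. Either the player has quit before the home round begins, or (G2) applies to that round. In both cases its expected cost is at least $\eta\lambda$. The home track plays with certainty in Stage 1 and with probability $1/2$ in Stage 2. This proves the claim.

Now consider a whole round, with quitting price $2\eta a$. If the player quits, charge $2\eta b$ to the current step, and charge $\eta\tau$ to each later step of duration $\tau$ in the round. These charges total at most $2\eta b+\eta a\le2\eta a$.

The duration $\tau$ of a step is determined by the preceding history, and the conditional expected charge of the step is at least $\eta\tau$. The durations in the round sum to $a$. So the expected cost of the round is at least $\eta a$.

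### A.5 The Offline Cost

The offline player knows the survivor $\varepsilon$. It moves from $0$ to $\varepsilon\delta u$. It then follows optimal offline trajectories through the subgames of that track and of Stage 3. Whenever the other track plays, it waits in its own zone at no cost. By the triangle inequality, discarding tasks cannot increase its cost.

The two subgames of drift $v-\varepsilon\delta$ cancel the offset $2\varepsilon\delta W$. If the race is undecided, the trajectory ends at $vw$. If it is decided, the trajectory ends at $v(w-u)$, and the player pays $|v|u$ to reach $vw$.

A simple random walk reaches $\pm q$ after $q^2$ steps in expectation. By Markov's inequality, the race is decided with probability $p\ge1/2$.

We have $\alpha\le\alpha_{j-1-i}\le\alpha+(i+1)\theta$. So a subgame of length $\ell=W/2^i$ and drift $v'$ has offline cost at most
$$\ell\left(\alpha+\frac{v'^2}\alpha+(i+1)\theta\right).$$
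This remains true conditioned on the outcome of the race, whose coins are independent of those of the subgames.

The player follows $15$ subgames of length $W$, one of each smaller length, and possibly one more of length $u$. The terms $\ell(i+1)\theta$ therefore sum to at most $(15+3+1)W\theta\le2w\theta$. By symmetry $\varepsilon$ is uniform, so $\mathbb E(v\pm\varepsilon\delta)^2=v^2+\delta^2$.

Put $\gamma=\alpha+v^2/\alpha$. The subgames followed have expected total length $w-pu$, so the offline cost is at most
$$w\gamma-pu(\gamma-|v|)+\frac{w\delta^2}\alpha+2w\theta+\delta u.$$
Since $\gamma\ge2|v|$, we have $\gamma-|v|\ge\gamma/2\ge A/2$. The subtracted term is thus at least $uA/4$. Using $w=64qu$, $\delta=2q^{-2}$ and $A^2=4096q^{-3}$, the three added terms satisfy
$$\frac{w\delta^2}\alpha\le\frac{uA}{16},\qquad2w\theta=\frac{uA}8,\qquad\delta u\le\frac{uA}{16}.$$
They sum to at most $uA/4$, so the offline cost is at most $w\gamma$. This establishes $\mathcal P(q,\alpha_j,S_j)$ and completes the proof of Lemma 4. ∎
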